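# Accuracy of Independently Designed Local Controllers in Networks of Nonlinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pola, Pepe and Di Benedetto enforce a word of a regular specification on a network through open-loop local controllers, each computed from the dynamics of one subsystem. We ask how much accuracy this independence costs. We treat networks with one additive input per subsystem, restricted to a grid of step $\Delta$, and words that unquantized inputs can follow. A nominal model is public, while the small deviation of each subsystem from it is known only to the designer of that subsystem. Accuracy is measured in units of $\Delta$ as $\Delta\to0$.

For $N$ scalar subsystems with contraction rate $1-1/\tau$ in the infinity norm, a centralized designer attains $1/2$. For independent designers, the worst case over all $N$ is $\tau/2$. If every self-coupling is at least a fixed $a\in(0,1/4]$, the worst case has order $\min\{\tau,\sqrt{\tau\log N}\}$ for $N\ge\tau^3$, and it is bounded if the network is also linear. For every stable linear network, a convex spectral problem gives the optimum up to the square root of a logarithm. This determines the growth exponent on large homogeneous linear rings, which is $\frac2\pi\arcsin v$ for damped waves of speed $v$.

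## 1. Introduction

Large engineered systems are often assembled from subsystems that are modeled and controlled by different parties. Decentralized control removes the need to exchange measurements at run time. It is also desirable to design each local controller without collecting the exact models of all subsystems.

Symbolic methods [2] can achieve both goals. In [1], local controllers agree on a word of a regular specification and follow it in open loop, within an accuracy $\theta$. Each controller is obtained by testing whether its own subsystem can match each step of the word on a state grid, so $N$ units can compute the controllers independently. They enforce the same words as a centralized controller built from the same test.

This test is demanding. For a contraction with rate $\lambda$, the state grid of [1] has step at most $(1-\lambda)\theta$. To guarantee a match, the input step $\Delta$ must be equally small, so the accuracy is of order $\tau\Delta$, where $\tau=1/(1-\lambda)$. Yet a centralized designer of a fully actuated network can compensate for past rounding errors and attain $\Delta/2$. The aim of this paper is to determine how much of the factor $\tau$ is forced by independent design.

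We work with additive scalar inputs, a public nominal model and fine input grids, as specified in Section 2. For scalar subsystems, the worst-case optimal accuracy in units of $\Delta$ is as follows. Here $a>0$ is fixed.

| Contractive networks | Accuracy |
|---|---|
| nonnegative self-coupling, all $N$ | exactly $\tau/2$ |
| nonlinear, self-coupling $\ge a$, with $a\le1/4$ and $N\ge\tau^3$ | of order $\min\{\tau,\sqrt{\tau\log N}\}$ |
| linear, self-coupling $\ge a$, all $N$ | of order $1/(1-\lambda+a)$ |

We also characterize the optimum for each stable linear network, up to the square root of a logarithm. All lower bounds hold for arbitrary designs, including nonlinear ones that read the whole word in advance.

Design with limited model information was studied for quadratic costs and real-valued inputs in [3, 4]. The closest work on finite inputs concerns optimal dynamic quantizers [5] and their decentralized version [6], which optimize within a class of linear error-feedback schemes. For a single channel, higher-order sigma-delta modulation [7] and logarithmic integral formulas for noise shaping [8] are classical, and [9] proves optimality among general converters under additional conditions. Error feedback has also been analyzed for diffusive load balancing [10]. To our knowledge, matching bounds over all independent designs, and the laws in $N$ and $\tau$ obtained here, are new.

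The proofs borrow an estimate for lazy operators [11], the use of entropy to control increments of harmonic functions [12], the exponential potential of balancing games [13], and the matrix geometric mean [14].

Section 2 formulates the problem, and Section 3 reduces it to a covering problem. Sections 4 and 5 treat nonlinear and linear networks. Section 6 shows that linear networks with positive self-coupling come within a constant of centralized accuracy. Section 7 treats rings, and Section 8 concludes. Notation and two lemmas are in the Appendix.

## 2. Networks of control systems and problem formulation

The nominal network $\Sigma$ consists of the subsystems
$$x_i(t+1)=f_i(x(t))+b_iu_i(t),\qquad x_i\in\mathbb R^{n_i},\quad i\in[1;N],$$
written together as $x(t+1)=f(x(t))+Bu(t)$, with $x\in\mathbb R^n$. The map $f$ is $C^1$ and $f(0)=0$. We normalize $b_i(1)=\|b_i\|=1$. Inputs belong to the finite set $\mathcal U=\Delta\mathbb Z\cap[-1,1]$.

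A word $\mathbf q=q_0\dots q_T$, with $q_t=(q_t^1,\dots,q_t^N)$, is *admissible* if
$$q_{t+1}=f(q_t)+B\bar u(t)$$
for real inputs with $\|\bar u(t)\|<1$.

The true subsystems are
$$x_i(t+1)=f_i(x(t))+b_i\big(u_i(t)+\varphi_i(x_i(t))\big),\qquad x(0)=q_0,$$
where $\varphi_i$ is $\epsilon$-Lipschitz and $\varphi_i(0)=0$. Every designer knows $\Sigma,\mathbf q,\Delta,\epsilon$. Only designer $i$ knows $\varphi_i$.

**Definition 2.1.** An *independent design* is a collection of maps $\varphi_i\mapsto u_i\in\mathcal U^T$, $i\in[1;N]$.

The sequence $u_i$ is implemented as in [1], by a controller whose state is the current position in $\mathbf q$. Let $\theta(\epsilon,\Delta)$ be the infimum, over independent designs, of $\sup_\varphi\max_t\|x(t)-q_t\|$. It is nondecreasing in $\epsilon$.

**Problem 2.2.** Determine
$$P(\Sigma,\mathbf q)=\lim_{\epsilon\to0}\,\limsup_{\Delta\to0}\frac{\theta(\epsilon,\Delta)}\Delta,\qquad P(\Sigma)=\sup_{\mathbf q\text{ admissible}}P(\Sigma,\mathbf q).$$

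If all $n_i=1$, a designer who knows every $\varphi_i$ attains $\Delta/2$ for small $\epsilon$ and $\Delta$. It simulates the network and chooses each $u_i(t)$ to bring $x_i(t+1)$ nearest to $q^i_{t+1}$. Thus $P$ is to be compared with $1/2$.

For $0\le a\le\lambda<1$, let $\mathcal C(N,\lambda,a)$ be the class of networks of $N$ scalar subsystems such that
$$\|Df(x)\|\le\lambda,\qquad \partial f_i/\partial x_i(x)\ge a\qquad\text{for all }x,i.$$
These networks admit the incremental Lyapunov function $\|x-x'\|$, so the stability assumption of [1] holds. Throughout, $\tau=1/(1-\lambda)$.

## 3. Reduction to a covering problem

Fix an admissible word, put $A_t=Df(q_t)$, and consider
$$y(t+1)=A_ty(t)+Bd(t),\qquad y(0)=0. \tag{1}$$
We regard the $i$-th input $d_i$ as a vector in $\mathbb R^T$.

**Definition 3.1.** A *cover* is a compact set $E\subset\mathbb R^T$ with $E+\mathbb Z^T=\mathbb R^T$. Set
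$$R(\Sigma,\mathbf q)=\inf_{E_1,\dots,E_N\text{ covers}}\ \max_{d_i\in E_i}\ \max_{t\le T}\|y(t)\|.$$

Call $\mathbf q$ *generic* if, for every $i$, the entries of $\chi_i=(q^i_t(1))_{t<T}$ are linearly independent over $\mathbb Q$. Generic admissible words of every length exist: choose $q_0$ with nonzero entries, and then let each $\bar u_i(t)$ avoid a countable set.

**Proposition 3.2.** We have $P(\Sigma,\mathbf q)\le R(\Sigma,\mathbf q)$, with equality if $\mathbf q$ is generic.

*Proof.* For any design, put
$$d_i(t)=\frac{u_i(t)+\varphi_i(q^i_t)-\bar u_i(t)}\Delta,\qquad \tilde y(t)=\frac{x(t)-q_t}\Delta.$$
Then
$$\tilde y(t+1)=A_t\tilde y(t)+Bd(t)+r(t),\qquad\|r(t)\|\le\epsilon\|\tilde y(t)\|+o(1) \tag{2}$$
as $\Delta\to0$, uniformly for bounded $\tilde y(t)$.

Given covers, designer $i$ can choose $u_i\in\Delta\mathbb Z^T$ with $d_i\in E_i$. These inputs lie in $\mathcal U$ when $\epsilon$ and $\Delta$ are small. Induction in (2) gives $\tilde y=y+O(\epsilon)+o(1)$. Hence $P\le R$.

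Now let $\mathbf q$ be generic and $p>P(\Sigma,\mathbf q)$. There are $\epsilon_j\to0$, steps $\Delta_j$ with $\Delta_j/\epsilon_j\to0$, and designs ensuring $\|\tilde y\|\le p$. Let $E_i^j$ be the set of vectors $d_i$ produced by the deviations $\varphi_i(x_i)=\beta_ix_i(1)$, $|\beta_i|\le\epsilon_j$.

By independence, every element of $\prod_iE_i^j$ occurs. By (2), these sets are uniformly bounded, and $\|y\|\le p+o(1)$ on their product. Modulo $\mathbb Z^T$, the set $E_i^j$ is a translate of
$$\{s\chi_i:|s|\le\epsilon_j/\Delta_j\}.$$
By Kronecker's theorem, these segments become dense in the torus. Along a subsequence, the closures of the $E_i^j$ therefore converge in Hausdorff distance to covers $E_i$, on whose product $\|y\|\le p$. ∎

In particular, our lower bounds hold even when each designer keeps only one coefficient private.

Given covers, define the seminorms
$$w_i(g)=\tfrac12\max_{d,d'\in E_i}\langle g,d-d'\rangle .$$
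Every coordinate projection of a cover has diameter at least one. So $w_i(g)\ge1/2$ for each coordinate vector $g$. Moreover, if a coordinate of (1) is written as $y_k(t)=\sum_i\langle g_i,d_i\rangle$, then
$$\max_{d_i\in E_i}|y_k(t)|\ge\sum_iw_i(g_i). \tag{3}$$

## 4. Independent design for nonlinear networks

Without positive self-coupling, memoryless rounding is optimal in the worst case.

**Proposition 4.1.** The supremum of $P(\Sigma)$ over all $N$ and all $\Sigma\in\mathcal C(N,\lambda,0)$ is $\tau/2$.

*Proof.* The covers $[-\frac12,\frac12]^T$ give the upper bound. For the chain $f_1=0$, $f_i(x)=\lambda x_{i-1}$, we have $y_N(N)=\sum_i\lambda^{N-i}d_i(i-1)$. By (3), $P\ge(1-\lambda^N)\tau/2$. ∎

The main result on nonlinear networks shows that positive self-coupling changes the answer.

**Theorem 4.2.** Let $0<a\le\lambda<1$.

(i) Every $\Sigma\in\mathcal C(N,\lambda,a)$ satisfies
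$$P(\Sigma)\le\frac7a\sqrt{\tau\log(1+N\tau)}.$$

(ii) If $a\le1/4$ and $N\ge\tau^3$, some $\Sigma\in\mathcal C(N,\lambda,a)$ satisfies
$$P(\Sigma)\ge c\min\{\tau,\sqrt{\tau\log N}\},$$
where $c>0$ is an absolute constant.

Together with the bound $\tau/2$, this gives the second row of the table in Section 1.

*Proof of (i).* First suppose that $T\le\lceil\tau\rceil$.

*Step 1: the covers.* Define row vectors backward in time by
$$\pi_{T-1}=\mathbf1,\qquad\pi_{s-1}=\pi_s|A_s|+\mathbf1.$$
Then $\pi_s\ge\mathbf1$, $\pi_{s-1}\ge a\pi_s$ and $\|\pi_s\|_1\le N\tau$. Put
$$v_i(s)=\sum_{r=s}^{T-1}\pi_r(i)d_i(r),\qquad v_i(T)=0.$$
Let $E_i$ be the set of $d_i$ with $|v_i(s)|\le\pi_s(i)/2$ for all $s<T$. It is a cover, since one can round successively for $s=T-1,\dots,0$.

Fix $k$ and $t\in[1;T]$. Let $g_{t-1}$ be the $k$-th coordinate row and $g_{s-1}=g_sA_s$. Then $y_k(t)=\sum_{s<t}g_sd(s)$ and $\|g_s\|_1\le1$. Put $h_s(i)=g_s(i)/\pi_s(i)\in[-1,1]$. Summation by parts gives
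$$y_k(t)=\sum_i\Big(h_0(i)v_i(0)-h_{t-1}(i)v_i(t)+\sum_{s=1}^{t-1}\big(h_s(i)-h_{s-1}(i)\big)v_i(s)\Big).$$
Hence
$$|y_k(t)|\le\frac12+\frac1{2a}+\frac V2,\qquad V=\sum_{s=1}^{t-1}\sum_i\pi_s(i)|h_s(i)-h_{s-1}(i)|. \tag{4}$$

*Step 2: bounding $V$.* Put $\delta=1/(N\tau)$. Let $\Psi$ be the even convex function with $\Psi(0)=\Psi'(0)=0$ and $\Psi''(h)=1/(|h|+\delta)$. On $[-1,1]$ we have $0\le\Psi(h)\le|h|\log(1+N\tau)$. Thus
$$F_s=\sum_i\pi_s(i)\Psi(h_s(i))$$
lies between $0$ and $\log(1+N\tau)$.

The number $h_{s-1}(i)$ is a weighted mean of the numbers $\pm h_s(j)$, with weights $\pi_s(j)|A_s(j,i)|$, and of $0$, with weight $1$. The total weight is $\pi_{s-1}(i)$. The term $j=i$ has positive sign and weight at least $a\pi_s(i)$.

Apply to each term the inequality
$$\Psi(h)-\Psi(h')-\Psi'(h')(h-h')\ge\frac{(h-h')^2}{2(|h|+|h'|+\delta)}$$
with $h'=h_{s-1}(i)$. The linear parts cancel in the weighted sum. Keep only the term $j=i$ on the right, sum over $i$, and use $\|A_s\|\le1$. This yields
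$$F_s-F_{s-1}\ge\frac a2\sum_i\frac{\pi_s(i)\,(h_s(i)-h_{s-1}(i))^2}{|h_s(i)|+|h_{s-1}(i)|+\delta}.$$
On the other hand,
$$\sum_i\pi_s(i)\big(|h_s(i)|+|h_{s-1}(i)|+\delta\big)\le2+\frac1a\le\frac3a.$$
Since $t-1\le\tau$, the Cauchy–Schwarz inequality gives $V\le a^{-1}\sqrt{6\tau\log(1+N\tau)}$. By (4),
$$|y_k(t)|\le2.5\,a^{-1}\sqrt{\tau\log(1+N\tau)}.$$

*Step 3: long words.* Split time into blocks of length $\lceil\tau\rceil$ and take products of the covers for the blocks. The response to one block obeys the last bound during that block. It then contracts by a factor at most $1/e$ per block. Summing the responses multiplies the bound by at most $1+(1-1/e)^{-1}<2.6$. ∎

*Proof of (ii).* Since $y(1)=d(0)$, we always have $P\ge1/2$. We may therefore assume that $\tau$ exceeds a large absolute constant. Set
$$D=\big\lfloor\min\{\tau/64,\tfrac13\log_2N\}\big\rfloor,\qquad K=\lfloor\sqrt{\tau/D}\rfloor\ge8,\qquad m=D(K^2+1)\le2\tau.$$
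We construct Jacobians for which the influence of one input on two different coordinates differs, after rescaling, at exactly one time instant. No cover can make both influences small.

*Step 1: a layered Markov chain.* The chain $\Pi$ moves through layers $0,\dots,m$. Layer $0$ consists of the strings $\alpha\in\{\pm1\}^D$. The remaining layers form $D$ phases of $K^2+1$ layers each. A state in a layer of phase $j$ is a tuple $(\alpha_{j+1},\dots,\alpha_D;k)$ with $k\in\mathbb Z/K\mathbb Z$.

Write $\phi=2\pi/K$. The transition into phase $j$ erases $\alpha_j$ and draws a fresh $k$ with probability $(1+\frac12\alpha_j\cos k\phi)/K$. Each of the next $K^2$ transitions changes $k$ by $\pm1$ with equal probabilities. The transitions $k\to k+1$ are *marked*.

There are at most $(m+1)2^DK\le N$ states. They will index the subsystems. We add isolated absorbing states to reach exactly $N$.

For the chain started at $\alpha$, let $p_\alpha(i)$ be the probability of visiting $i$, and $p^*_\alpha(i)$ that of entering $i$ by a marked transition. Consider $i=(\alpha_{j+1},\dots,\alpha_D;k)$, reached after $l\in[1;K^2]$ moves of $k$ in phase $j$. With $\rho_l=\frac12\cos^l\phi$,
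$$p_\alpha(i)=\frac{1+\alpha_j\rho_l\cos k\phi}K,\qquad p^*_\alpha(i)=\frac{p_\alpha(i)}2+\frac{\alpha_j\rho_{l-1}\sin\phi\,\sin k\phi}{2K}.$$
Here $\frac1{2K}\le p_\alpha(i)\le\frac3{2K}$, and $\rho_{l-1}\ge c$. If $\alpha'$ is obtained by changing the sign of $\alpha_j$, it follows that
$$\left|\frac{p^*_\alpha(i)}{p_\alpha(i)}-\frac{p^*_{\alpha'}(i)}{p_{\alpha'}(i)}\right|\ge\frac{c\,|\sin k\phi|}K. \tag{5}$$

*Step 2: a lazy schedule.* We run a walker on these states for $m$ rounds of seven steps. In round $l$ the following moves are allowed. Otherwise the walker stays where it is.

- In step 1, from a state $i$ of layer $l-1$, each marked transition is taken with probability $\Pi(i,i')/2$.
- In step 2, from a state $i$ of layer $l-1$, each unmarked transition is taken with probability $\Pi(i,i')/(2-\mu_i)$. Here $\mu_i$ is the total $\Pi$-probability of the marked transitions from $i$.
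- In steps 3 to 7, from any state $i$ of a layer below $l$, each transition is taken with probability $\Pi(i,i')/2$.

The resulting stochastic matrices $W_1,\dots,W_{7m}$ have diagonal entries at least $1/2$.

Steps 1 and 2 together take each transition out of layer $l-1$ with probability $\Pi(i,i')/2$. By induction, the probability of being at $i$ is always $p_\alpha(i)$ times a factor independent of $\alpha$, with one exception. If $i$ is in layer $l$, then just after step 1 of round $l$ this probability is $\frac12\varrho_lp^*_\alpha(i)$. Here $\varrho_l$ is the probability of being in layer $l-1$ at the start of that round, which does not depend on $\alpha$.

We claim that $\varrho_l\ge1/2$. Let $Z_l\ge0$ be $l$ minus the layer occupied at the end of round $l$, with $Z_0=0$. Steps 1 and 2 raise this lag by at most one. Each later step lowers a positive lag by one with probability $1/2$. Hence $z_l=\mathbb E(2^{Z_l}-1)$ satisfies
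$$z_l\le(3/4)^5(2z_{l-1}+1).$$
Induction gives $z_l\le1/2$, and so $\Pr(Z_l\ge1)\le1/2$, proving the claim.

*Step 3: the lower bound on $R$.* Let $T=7m+1$, $A_0=\lambda^2I$ and $A_{T-r}=\lambda^2W_r$. Write $y_\alpha(T)=\sum_i\langle g_{\alpha,i},d_i\rangle$. The coefficient of $d_i(T-1-r)$ is $\lambda^{2r}$ times the probability of being at $i$ after $r$ steps. For $i$ in layer $l\ge1$, Step 2 therefore gives
$$g_{\alpha,i}=p_\alpha(i)\gamma_i+\beta_l\,p^*_\alpha(i)\,\mathbf e_l.$$
The vector $\gamma_i$ is independent of $\alpha$, the vector $\mathbf e_l$ is a coordinate vector, and $\beta_l\ge\frac14\lambda^{14m}\ge c$.

For $\alpha,\alpha',i$ as in (5), the difference $g_{\alpha,i}/p_\alpha(i)-g_{\alpha',i}/p_{\alpha'}(i)$ is a multiple of $\mathbf e_l$. Thus, for any covers,
$$w_i(g_{\alpha,i})+w_i(g_{\alpha',i})\ge c\,|\sin k\phi|/K^2.$$
Sum over $k$, using $\sum_k|\sin k\phi|\ge K/2$, and over the $K^2$ layers concerned. The sum is at least $cK$. Averaging over $\alpha$ and adding the $D$ phases, we find an $\alpha$ with
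$$\sum_iw_i(g_{\alpha,i})\ge cDK\ge c\min\{\tau,\sqrt{\tau\log N}\}.$$
By (3), the same bound holds for $R$.

*Step 4: realization by a network.* Choose a smooth map $\mathcal A$ from $\mathbb R$ to the convex hull of the $A_t$. Require it to be constant near $\pm\infty$, and equal to $A_t$ on an open interval $I_t\subset(-\infty,-\log4)$ for each $t<T$. By stretching the line, its derivative can be made arbitrarily small. Set
$$f(x)=\mathcal A(\log\|x\|_2)\,x,\qquad f(0)=0.$$
This map is smooth, and $Df=\mathcal A+\mathcal A'xx^\top/\|x\|_2^2$. Matrices in the convex hull have norm $\lambda^2<\lambda$ and diagonal entries at least $\lambda^2/2>1/4$. So the network belongs to $\mathcal C(N,\lambda,a)$ when $\mathcal A'$ is small enough.

Choose a generic word with $\log\|q_t\|_2\in I_t$ for $t<T$ and $q_T=0$. It is admissible and $Df(q_t)=A_t$. Proposition 3.2 completes the proof. ∎

## 5. Independent design for linear networks

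Let $f(x)=Ax$, with $A$ of spectral radius less than one. The subsystems may have any dimensions. Put $G(z)=(I-zA)^{-1}B$.

A *spectrum* is a positive integrable function $S$ on the unit circle with $\int\log S\ge0$. Write $\|g\|_S=(\int|g|^2S)^{1/2}$, and define
$$\Gamma=\inf_{S_1,\dots,S_N\text{ spectra}}\ \max_{k\in[1;n]}\ \sum_{i=1}^N\|G_{ki}\|_{S_i}.$$
By Hölder's inequality, this problem is convex in the functions $\log S_i$.

Fix $\ell\ge1$ with $\|A^\ell\|\le1/2$, and let $M=\max_{0\le s\le\ell}\|A^s\|$. Let $\nu\le n$ be the largest number of nonzero entries in a row or column of
$$G^0(z)=\sum_{s<\ell}z^sA^sB=(I-z^\ell A^\ell)G(z).$$

**Theorem 5.1.** For every such linear network,
$$\frac{\Gamma}{\sqrt{2\pi e}}\le P(\Sigma)\le15\,\Gamma\sqrt{\log(2M\ell\nu)}.$$

*Proof. Lower bound.* Let $p>P(\Sigma)$ and let $T$ be a power of two. By Proposition 3.2, there are covers on whose product $\|y\|\le p$. By (1), their elements have norm at most $p'=(1+\|A\|)p$.

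A cover has volume at least one. Let $C_i$ be the covariance matrix of the uniform distribution on $E_i$. The Gaussian maximizes entropy for a given covariance, so
$$\det C_i\ge(2\pi e)^{-T}.$$
Write $|g|_C=(g^\top Cg)^{1/2}$. A standard deviation is at most half the range, so $|g|_{C_i}\le w_i(g)\le p'\|g\|_1$.

Let $Z$ be the cyclic shift on $\mathbb R^T$, and set
$$\tilde g_{ki}(s)=\sum_{r\ge0,\ r\equiv-s\ (\mathrm{mod}\ T)}(A^rB)_{ki}.$$
For $t\in[1;T]$, the vectors $Z^{t-1}\tilde g_{ki}$ differ from the coefficient vectors of $y_k(t)$ by at most $\sum_{r\ge t}\|A^r\|$ in total $\ell_1$ norm. These tails are summable over $t$. Hence (3) gives
$$\frac1T\sum_{t=0}^{T-1}\sum_i|Z^t\tilde g_{ki}|_{C_i}\le p+O(1/T).$$

By Lemma A.1, there are circulant matrices $\bar C_i$ with $\det\bar C_i=\det C_i$ and
$$\sum_i|\tilde g_{ki}|_{\bar C_i}\le p+O(1/T).$$
Let $s_i(z)$, for $z^T=1$, be their eigenvalues. Then
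$$|\tilde g_{ki}|_{\bar C_i}^2=\frac1T\sum_{z^T=1}|G_{ki}(z)|^2s_i(z).$$
The geometric mean of $s_i$ is at least $1/(2\pi e)$. Its arithmetic mean is at most $p'^2$, by Lemma A.1 applied to a coordinate vector.

Extend $2\pi e\,s_i$ to a step function on $T$ equal arcs. This is a spectrum. By uniform continuity of $G$, we obtain $\Gamma\le\sqrt{2\pi e}\,p+o(1)$ as $T\to\infty$.

*Upper bound.* For any spectra, $B=(I-zA)G$ shows that $\|1\|_{S_i}$ is at most $2M$ times their objective value. Since $\|1\|_{S_i}\ge1$, we have $\Gamma>0$. Choose spectra of value at most $2\Gamma$. Averaging $S_i(z)$ with $S_i(\bar z)$, we may take them even. Then
$$\|1\|_{S_i}\le4M\Gamma,\qquad\sum_i\|G^0_{ki}\|_{S_i}\le3\Gamma.$$

Let $L=\lceil16M^4\ell^3\nu^2\rceil$. Convolve $S_i$ with the Fejér kernel, whose Fourier coefficients are $(1-|j|/L)_+$. By concavity of the logarithm, the result is a spectrum. By the Fejér–Riesz theorem and Jensen's formula, it equals $\gamma_i^2|H_i|^2$, where $\gamma_i\ge1$ and $H_i$ is a real polynomial of degree less than $L$ with $H_i(0)=1$.

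The trigonometric polynomial $|G^0_{ki}|^2$ has degree less than $\ell$, and its coefficients have absolute sum at most $(M\ell)^2$. Consequently,
$$\|G^0_{ki}H_i\|_2^2\le\|G^0_{ki}\|_{S_i}^2+\frac\ell L(M\ell)^2(4M\Gamma)^2\le\|G^0_{ki}\|_{S_i}^2+\frac{\Gamma^2}{\nu^2}.$$
Each row has at most $\nu$ nonzero entries, so $\sum_i\|G^0_{ki}H_i\|_2\le4\Gamma$.

For each $i$, apply Lemma A.2 to $H_i$ and the at most $\nu$ nonzero polynomials $G^0_{ki}H_i$. For every $T$, this gives covers on whose product
$$\|y(t)-A^\ell y(t-\ell)\|=\|(G^0d)(t-1)\|\le4\Gamma\sqrt{\tfrac12\log\big(6\nu(L+\ell)\big)}.$$
Since $\|A^\ell\|\le1/2$, the norm of $y$ is at most twice this bound. Finally, $6\nu(L+\ell)\le(2M\ell\nu)^7$ and $8\sqrt{7/2}<15$. ∎

**Corollary 5.2.** We have
$$P(\Sigma)\ge\frac1{n\sqrt{2\pi e}}\sum_{i=1}^N\exp\int\log\sum_{k=1}^n|G_{ki}|.$$

*Proof.* Replace the maximum over $k$ in $\Gamma$ by the average. The inequalities of Minkowski and Jensen give
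$$\sum_k\|G_{ki}\|_{S_i}\ge\Big\|\sum_k|G_{ki}|\Big\|_{S_i}\ge\exp\int\log\sum_k|G_{ki}|.\qquad∎$$

## 6. Comparison with centralized design

For linear networks with positive self-coupling, the loss against the centralized value $1/2$ is bounded independently of $N$ and $\lambda$. The design is a third-order sigma-delta modulator [7]. It needs neither a nominal model nor a limit in $\Delta$.

**Theorem 6.1.** Consider $x(t+1)=Ax(t)+u(t)$, with $\|A\|\le1$ and $A_{ii}\ge a\in(0,1)$. Suppose that $\bar u(t)=q_{t+1}-Aq_t$ satisfies $\|\bar u(t)\|\le1-4\Delta$. With $\xi_i(t)=0$ for $t<0$, choose $u_i(t)\in\Delta\mathbb Z$ so that
$$\xi_i(t)=\frac{u_i(t)-\bar u_i(t)}\Delta+3\xi_i(t-1)-3\xi_i(t-2)+\xi_i(t-3)\in[-\tfrac12,\tfrac12].$$
This choice uses only $\mathbf q$ and row $i$ of $A$. It gives $u_i(t)\in\mathcal U$ and, from $x(0)=q_0$,
$$\|x(t)-q_t\|\le(6+9/a)\Delta\qquad\text{for all }t.$$

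*Proof.* We have $u-\bar u=\Delta(1-z)^3\xi$, which has norm at most $4\Delta$. The coefficients of $(I-zA)^{-1}(1-z)^3$ are
$$I,\quad A-3I,\quad A^2-3A+3I,\quad\text{and}\quad A^s(A-I)^3\ \ (s\ge0).$$
The norms of the first three sum to at most $12$.

Following [11], write $A=aI+(1-a)Q$ with $\|Q\|\le1$. Let $b_s$ be the binomial law with parameters $s$ and $1-a$. Then
$$A^s(I-A)=(1-a)\sum_j\big(b_s(j)-b_s(j-1)\big)Q^j,$$
and
$$b_s(j)-b_s(j-1)=b_{s+1}(j)\,\frac{(s+1)(1-a)-j}{(s+1)a(1-a)}.$$
The Cauchy–Schwarz inequality gives $\|A^s(I-A)\|\le(a(s+1))^{-1/2}$. This norm is also at most $2$. Therefore
$$\sum_{s\ge0}\|A^s(I-A)^3\|\le3\sum_{j\ge0}\|A^j(I-A)\|^3\le3\int_0^\infty\min\{8,(ax)^{-3/2}\}\,dx=\frac{18}a.$$
Multiplying the total $12+18/a$ by $\Delta/2$ proves the bound. ∎

**Corollary 6.2.** For $0\le a\le\lambda<1$, the supremum of $P(\Sigma)$ over all $N$ and all linear $\Sigma\in\mathcal C(N,\lambda,a)$ lies between
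$$\frac1{9(1-\lambda+a)}\qquad\text{and}\qquad\frac{16}{1-\lambda+a}.$$

*Proof.* The cubes and the covers $(1-z)^3[-\frac12,\frac12]^T$ give $P\le\min\{\tau/2,15/a\}$. This implies the upper bound.

For the lower bound, take the directed ring $f_i(x)=ax_i+(\lambda-a)x_{i-1}$. With $\rho=(\lambda-a)z/(1-az)$,
$$G_{i+j,i}(z)=\frac{\rho^j}{(1-az)(1-\rho^N)},\qquad j\in[0;N-1].$$
As $N\to\infty$, each absolute column sum converges uniformly to
$$\frac1{|1-az|-(\lambda-a)}\ge\frac1{1-\lambda+2a}.$$
Apply Corollary 5.2. ∎

## 7. Homogeneous rings and an illustrative example

Fix real $n_0\times n_0$ matrices $A_{-r},\dots,A_r$ and a normalized vector $b$. Assume that $\hat A(\omega)=\sum_jA_j\omega^j$ has spectral radius at most one for $|\omega|=1$. Consider the damped rings
$$\Sigma_{N,\lambda}:\qquad x_i(t+1)=\lambda\sum_jA_jx_{i-j}(t)+bu_i(t),\qquad i\in\mathbb Z/N\mathbb Z.$$
Put $F(z,\omega)=(I-z\hat A(\omega))^{-1}b$. Let $m(z)$ be the largest order of a pole of $F(z,\cdot)$ on the unit circle, or zero if there is none. It is defined for all but finitely many $z$, and is at most $2rn_0$.

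**Theorem 7.1.** As $\lambda\to1$,
$$\sup_NP(\Sigma_{N,\lambda})=\tau^{\kappa+o(1)},\qquad\kappa=\int m(z).$$

When the poles are simple, $\kappa$ is the fraction of temporal frequencies that an input can send along the undamped ring without attenuation.

*Proof.* Constants here may depend on the $A_j$, on $b$, and on the number $\delta$ chosen below. For $|\zeta|<1$, let $F_j(\zeta)$ be the Laurent coefficients of $F(\zeta,\cdot)$ on the unit circle. The block $(i+j,i)$ of $G(z)$ is $\sum_{l\equiv j\ (\mathrm{mod}\ N)}F_l(\lambda z)$.

Schur triangularization gives $\|\hat A(\omega)^s\|\le C(1+s)^{n_0-1}$, and $\hat A^s$ has at most $2rs+1$ coefficients. Hence
$$\sum_j\sup_{|z|=1}\|F_j(\lambda z)\|\le C\tau^{n_0+1}. \tag{6}$$
For the same reason, $\ell,M,\nu$ can be bounded by a power of $2\tau$, uniformly in $N$. The logarithm in Theorem 5.1 thus does not affect the exponent.

Outside a finite set of values of $\zeta$, the nonzero poles $\omega_\alpha(\zeta)$ of $F(\zeta,\cdot)$ are locally analytic, distinct and of constant orders. The partial fraction coefficients are analytic, and the leading ones do not vanish. Each pole is constant or has nonzero derivative.

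Along an arc of the unit circle, $|\omega_\alpha|^2$ is real analytic. Given $\delta>0$, we can therefore choose finitely many disjoint closed arcs $J$, of total measure at least $1-\delta$, on each of which every pole stays on the unit circle or stays off it. On $J$, the function $m$ has a constant value $m_J$.

A pole that stays on the circle is nonconstant, because no pole lies there when $|\zeta|<1$. By conformality, $\omega_\alpha(\lambda z)$ is then at distance of order $1/\tau$ from the circle, uniformly for $z\in J$. A partial fraction of order $h$ at this pole has Laurent coefficients $O((1+|j|)^{h-1}e^{-c|j|/\tau})$. Thus
$$\sum_j\sup_{z\in J}\|F_j(\lambda z)\|\le C\tau^{m_J}. \tag{7}$$

For the upper bound, put $\sigma=\tau^{\kappa+(n_0+1)\delta}$. Define $\sqrt S=\sigma\tau^{-m_J}$ on each $J$, and $\sqrt S=\sigma\tau^{-n_0-1}$ elsewhere. Then $S$ is a spectrum. Taking all $S_i=S$ and using (6) and (7) gives $\Gamma\le C\sigma$ for all $N$.

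For the lower bound, let
$$\Lambda(z)=\sum_j\|F_j(\lambda z)\|_1\ge\max_{|\omega|=1}\|F(\lambda z,\omega)\|.$$
Since $b=(I-\lambda z\hat A)F$, we have $\Lambda\ge c$ everywhere. Evaluating at the point of the circle nearest to a pole of order $m_J$ gives $\Lambda\ge c\tau^{m_J}$ on $J$. As $N\to\infty$, the absolute column sums of $G$ converge uniformly to $\Lambda$. Corollary 5.2 yields
$$\sup_NP(\Sigma_{N,\lambda})\ge c\,\tau^{\kappa-2rn_0\delta}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

**Example 7.2.** For heat conduction, take $\hat A(\omega)=1+\alpha(\omega+\omega^{-1}-2)$ with $0<\alpha\le1/2$. This is an additive-input counterpart of the circular building in [1]. The symbol is real on the circle, so $\kappa=0$. For $\alpha<1/2$, Corollary 6.2 shows more precisely that $P$ stays bounded. For pure transport, $\hat A(\omega)=\omega$, we have $\kappa=1$.

Waves give every intermediate exponent. For a speed $0<v<1$, take
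$$\hat A(\omega)=\begin{pmatrix}2+v^2(\omega+\omega^{-1}-2)&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$
On the circle, this matrix has determinant one and trace in $[-2,2]$, so its spectral radius is one. Moreover,
$$F(z,\omega)=\frac{(1,z)^\top}{1-z\operatorname{tr}\hat A(\omega)+z^2}.$$
For $z=e^{\mathrm i\phi}$, there are poles on the circle exactly when $|\sin(\phi/2)|\le v$. They are simple except at finitely many $\phi$. Therefore
$$\sup_NP(\Sigma_{N,\lambda})=\tau^{(2/\pi)\arcsin v+o(1)}.$$
At $v=1/2$, for instance, the exponent is $1/3$. A centralized designer still attains $1/2$: it rounds the first coordinate of each subsystem to the word, and the error in the second is a damped copy of the error in the first.

## 8. Conclusions

We determined, for fine input grids and a public nominal model, the accuracy lost when open-loop local controllers are designed independently. The factor $\tau$ in the construction of [1] is unavoidable in the worst case. Positive self-coupling removes it for scalar linear subsystems, and replaces it by $\min\{\tau,\sqrt{\tau\log N}\}$ for large networks of scalar nonlinear ones. On homogeneous linear rings, the exponent is set by the frequencies that propagate.

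We have not shown that the logarithm in Theorem 5.1 is necessary. The networks in Theorem 4.2(ii) have unrestricted interaction graphs, so the nonlinear problem on a prescribed sparse graph also remains open.

## Appendix

### A.1. Notation

The set $[a;b]$ consists of the integers from $a$ to $b$. The symbol $\|\cdot\|$ denotes the infinity norm or its induced matrix norm, and $|A|$ is the entrywise absolute value. Integrals without limits are over the unit circle, with total measure one. Polynomials in $z$ act by convolution on sequences that vanish at negative times, and $\|p\|_2$ is the Euclidean norm of the coefficients of $p$. Unless stated otherwise, unindexed constants $c,C$ are positive and absolute, and may change between occurrences.

### A.2. Two lemmas

**Lemma A.1.** Let $C$ be a positive definite matrix of order $T=2^m$, and let $Z$ be the cyclic shift. There is a positive definite circulant $\bar C$ with $\det\bar C=\det C$ and
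$$|g|_{\bar C}\le\frac1T\sum_{t=0}^{T-1}|Z^tg|_C\qquad\text{for all }g.$$

*Proof.* If $C=X^\top X$ and $C'=X^\top\Lambda X$ with $\Lambda$ positive diagonal, their geometric mean is $C\#C'=X^\top\Lambda^{1/2}X$. It is symmetric in its two arguments and commutes with congruences [14, Chapter 4]. Its determinant is $\sqrt{\det C\det C'}$. By the Cauchy–Schwarz inequality,
$$|g|_{C\#C'}\le\sqrt{|g|_C|g|_{C'}}\le\tfrac12(|g|_C+|g|_{C'}).$$
If $W$ is orthogonal and $C$ is invariant under congruence by $W^2$, then $C\#(W^\top CW)$ is invariant under congruence by $W$. Apply this successively with $W=Z^{T/2},Z^{T/4},\dots,Z$. ∎

**Lemma A.2.** Let $H$ be a real polynomial with $H(0)=1$, and let $p_1,\dots,p_\nu$ be real polynomials of degree less than $L$. For every $T$, the vectors $H\xi\in\mathbb R^T$ with $\|\xi\|\le1$ and
$$|(p_k\xi)(t)|\le\|p_k\|_2\sqrt{\tfrac12\log(6\nu L)}\qquad(k\le\nu,\ t<T)$$
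form a cover.

*Proof.* The set is compact. Normalize $\|p_k\|_2=1$, discarding zero polynomials, and fix a coset of $\mathbb Z^T$. We choose $\xi(0),\xi(1),\dots$ so that $H\xi$ lies in this coset.

Write $p_k(j)$ for the coefficients of $p_k$, extended by zero. Put $\beta=\sqrt{8\log(6\nu L)}$ and
$$\Phi(s)=\sum_{t=0}^{s+L-1}2^{t/L}\sum_{k,\pm}\exp\sum_{r=0}^s\Big(\pm\beta p_k(t-r)\xi(r)-\frac{\beta^2p_k(t-r)^2}8\Big).$$
Since $H(0)=1$, the permitted values of $\xi(s)$ form a coset of $\mathbb Z$. Its two members in $[-1,1)$ support a distribution of mean zero. For that distribution, Hoeffding's lemma gives $\mathbb Ee^{\gamma\xi(s)}\le e^{\gamma^2/8}$ for all real $\gamma$.

The exponentials with $t=s+L-1$ equal one before $\xi(s)$ is chosen. Hence one of the two values ensures
$$\Phi(s)\le\Phi(s-1)+2\nu\,2^{(s+L-1)/L}.$$
By induction,
$$\Phi(s)\le2\nu\sum_{t=0}^{s+L-1}2^{t/L}\le6\nu L\,2^{s/L}.$$
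The terms with $t=s$ now give $\beta|(p_k\xi)(s)|\le\beta^2/8+\log(6\nu L)$, which is the required bound. ∎
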